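# A nested recurrence method and nearly tight accuracy bounds for Leontief-type continuous time linear programs with bounded growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study continuous time linear programs with $m$ resources in which every activity consumes a single resource. The technology is constant and nonnegative, the product of growth rate and horizon is at most one, and the profit rates are smooth and normalized. With a bounded number (at least two) of activities per resource, we determine the worst-case number of stages of an $\varepsilon$-optimal plan. It is $(m^{k(k+1)/2}/\varepsilon)^{1/(k+2)}$ up to a factor $(O(k+1))^{k+1}$, where $k$ is an explicit integer close to $\sqrt{2\log(1/\varepsilon)/\log m}$. When $1/\varepsilon$ is superpolynomial in $m$ and $\log(1/\varepsilon)=m^{o(1)}$, this number is $\exp\big((1+o(1))\sqrt{2\log m\log(1/\varepsilon)}\big)$. For rational data with polynomial profit rates of bounded degree, a nested recurrence computes feasible primal and dual solutions within the latter bound, apart from a factor polynomial in the input length. Under the Strong Exponential Time Hypothesis, the constant $2$ cannot be lowered even for approximating the optimal value alone.

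**Keywords** Continuous time linear programming · Recurrence method · Error bounds · Continuous time Markov decision processes

## 1 Introduction

Let $m\ge2$, and let a finite set of activities be divided into classes $J_1,\dots,J_m$, some of which may be empty. An activity $j\in J_i$ consumes resource $i$ and may add to the capacity of every resource. We call the resulting problem of *Leontief type*:

$$
\begin{aligned}
(MP):\ \text{maximize}\quad&\sum_j\int_0^1f_j(t)x_j(t)\,dt\\
\text{subject to}\quad&\sum_{j\in J_i}x_j(t)\le y_i(t):=g_i(t)+\sum_j\int_0^t\gamma_{ij}x_j(s)\,ds,\quad 1\le i\le m,\ t\in[0,1],\\
&x_j\in L^\infty_+[0,1].
\end{aligned}
$$

With $\gamma_j=(\gamma_{1j},\dots,\gamma_{mj})^\top$, its dual is

$$
\begin{aligned}
(DMP):\ \text{minimize}\quad&\int_0^1g(t)^\top w(t)\,dt\\
\text{subject to}\quad&w_i(t)-\int_t^1\gamma_j^\top w(s)\,ds\ge f_j(t),\quad 1\le i\le m,\ j\in J_i,\ t\in[0,1],\\
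&w_i\in L^\infty_+[0,1].
\end{aligned}
$$

Continuous time linear programs go back to Bellman [3], and their duality theory to Tyndall [13] and Levinson [8]. Buie and Abrham [4] approximated them by finite linear programs. For a single resource, Wen, Lur and Wu [14] showed that a recurrence can replace the linear programming solver. Their method gives feasible primal and dual solutions and a computable error bound. For Lipschitz data it reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ subintervals.

The class $(MP)$ also contains finite horizon continuous time Markov decision processes (see Sect. 5). For these, Miller [10] proved that some optimal policy switches finitely often, and Majumdar, Salamati and Soudjani [9] studied the exact decision problem. The work closest to ours is that of Fearnley, Rabe, Schewe and Zhang [5]. They apply $r$ Picard iterations on each of about $\varepsilon^{-1/r}$ equal subintervals. For fixed $r$ and boundedly many actions per state, their Lemmas 9 and 11 bound the number of pieces by $O(m^{r-1}\varepsilon^{-1/r})$, and they doubt that their count is tight. A higher order of accuracy is thus paid for by a higher power of $m$. We determine how much of this price is unavoidable.

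A *plan* gives to each activity $j\in J_i$ a fraction $\theta_j(t)\ge0$ of its resource, so that $x_j=\theta_jy_i$ and $\sum_{j\in J_i}\theta_j\le1$. It has $N$ *stages* if $[0,1]$ splits into $N$ intervals on which all fractions are constant. Assumptions (A1) and (A2) of Sect. 2 require at most $a$ activities per resource, a nonnegative technology with growth rate at most one, and normalized data with smooth profit rates. Let $S(m,a,\varepsilon)$ be the least $N$ such that every such problem has an $N$-stage plan whose value is within $\varepsilon$ of the optimum.

For $0<\varepsilon\le1$, define the integer $k=k(m,\varepsilon)\ge0$ and the number $S_*$ by

$$
m^{k(k+3)/2}\le\frac1\varepsilon<m^{(k+1)(k+4)/2},\qquad S_*:=\Big(\frac{m^{k(k+1)/2}}{\varepsilon}\Big)^{1/(k+2)}. \tag{1}
$$

Our main result (Theorems 2 and 3) is that, for all $a\ge2$,

$$
\frac{S_*}{(C(k+1))^{k+1}}\le S(m,a,\varepsilon)\le(Ca^2(k+1))^{k+1}S_*. \tag{2}
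$$

If $a$ is bounded and $1/\varepsilon$ is at most a fixed power of $m$, then (2) is tight up to a constant factor. As $\varepsilon$ decreases, the number of stages passes through the orders

$$
\varepsilon^{-1/2},\quad(m/\varepsilon)^{1/3},\quad(m^3/\varepsilon)^{1/4},\quad(m^6/\varepsilon)^{1/5},\ \dots
$$

It follows from (1) that

$$
m^k\le S_*<m^{k+1},\qquad k\le\sqrt{2\log(1/\varepsilon)/\log m}<k+3. \tag{3}
$$

We speak of the *high accuracy range* when $\log(1/\varepsilon)/\log m\to\infty$ while $a$ and $\log(1/\varepsilon)$ are $m^{o(1)}$. In this range (2) and (3) give

$$
S(m,a,\varepsilon)=\exp\Big((1+o(1))\sqrt{2\log m\,\log(1/\varepsilon)}\Big). \tag{4}
$$

For rational data with polynomial profit rates of bounded degree, we also give a recurrence method whose running time in this range is (4) times a polynomial in the input length (Theorem 1). For comparison, optimizing the bounds of [5] over $r$ gives $4$ in place of $2$ under the square root. If the Strong Exponential Time Hypothesis holds, no algorithm can replace $2$ by a smaller constant, even if it returns only an approximate optimal value (Theorem 4).

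Several ingredients are borrowed.

- The dual differential equation is Bellman's [3], and piecewise polynomial Picard iterates are used in [5].
- An approximate dual solution is made feasible by a growing correction, as in [14].
- The case $k=0$ of the upper bound rests on the classical quadratic rate for approximating convex functions (see [11]).
- The lower bounds multiply oscillations by composing sawtooth functions, as in [12], and remove negative coefficients by an offset, as in [1].
- Encoding a computation in successive layers of a Lipschitz differential equation appears in [7].

The new ingredients are the nested restarts of Algorithm 1, the refinement step of Lemma 3, and the frequency multiplier of Sect. 4, which spends only one integration per level.

We write $V$ for the optimal value of $(MP)$ and $\|\cdot\|$ for the maximum norm. The letter $C$ denotes an absolute constant that may change from one formula to the next. Logarithms are natural.

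Section 2 develops the recurrence method, and Sect. 3 proves the upper bound in (2). Section 4 proves both lower bounds. Section 5 gives examples and states the limits of the results.

## 2 A nested recurrence method for solving $(MP)$ and $(DMP)$

The following conditions are in force throughout.

**Assumption**

(A1) $|J_i|\le a$ for all $i$, where $a\ge1$. The $\gamma_{ij}$ are nonnegative constants with $\sum_i\gamma_{ij}\le1$ for all $j$.

(A2) The $g_i$ are nonnegative and measurable, with $\sum_i\sup_tg_i(t)\le1$. The $f_j$ are smooth, with $|f_j^{(r)}(t)|\le1$ for all $r\ge0$ and $t\in[0,1]$.

Polynomial profit rates satisfy (A2) after division by a constant.

We add to each class $J_i$ an *idle* activity with $f_j=0$ and $\gamma_j=0$, and call the enlarged class $\bar J_i$. The idle activity takes up the slack, so that $\sum_{j\in\bar J_i}x_j=y_i$. Measurable fractions determine a unique feasible $x$, because $y$ then solves a linear Volterra equation with a bounded nonnegative kernel. For every feasible $x$, Gronwall's inequality gives $\sum_jx_j(t)\le e^t$, and hence

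$$
\sum_i\sup_ty_i(t)\le e. \tag{5}
$$

We work with the remaining time $s=1-t$ and put $\varphi_j(s)=f_j(1-s)$. Let $v$ be the solution of the Lipschitz system

$$
v_i'(s)=\max_{j\in\bar J_i}q_j(s),\qquad q_j:=\varphi_j+\gamma_j^\top v,\qquad v(0)=0. \tag{6}
$$

The *regret* of $j\in\bar J_i$ is $\rho_j:=v_i'-q_j\ge0$. We call $j$ *optimal at* $s$ if $\rho_j(s)=0$. Since $\|v'\|\le1+\|v\|$, we obtain in turn

$$
\|v\|\le2,\qquad\|v'\|\le3,\qquad|q_j'|\le4,\qquad\|v''\|\le4,\qquad|q_j''|\le5, \tag{7}
$$

where second derivatives are understood almost everywhere.

**Lemma 1** *We have $V=\int_0^1g(t)^\top v'(1-t)\,dt$, and every feasible $x$ satisfies*

$$
V-\sum_j\int_0^1f_jx_j\,dt=\sum_i\sum_{j\in\bar J_i}\int_0^1x_j(t)\rho_j(1-t)\,dt. \tag{8}
$$

*If a plan gives all of resource $i$ to the activity $j(i,s)$ at remaining time $s$, then its error is at most $e\max_i\int_0^1\rho_{j(i,s)}(s)\,ds$.*

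*Proof* Let $w(t)=v'(1-t)$. By Fubini's theorem,

$$
\sum_i\sum_{j\in\bar J_i}\int_0^1x_jw_i\,dt=\int_0^1y^\top w\,dt=\int_0^1g^\top w\,dt+\sum_j\int_0^1x_j(t)\,\gamma_j^\top v(1-t)\,dt.
$$

This gives (8) with $\int g^\top w$ in place of $V$. The right side of (8) is nonnegative, and it vanishes for the plan that always uses the first optimal activity of each class. Hence $V=\int g^\top w$. The last assertion follows from (5) and (8). □

A Picard step on an interval multiplies the error by the length of the interval, provided that the initial value is accurate. Each step also splits the interval, because the maximizing activities change. We take advantage of this by restarting the next step on every new piece. The initial value is taken from the *finest* approximation, which is already known to the left of the piece. The successive steps then gain the factors $m^{-1},m^{-2},m^{-3},\dots$

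Suppose that the $f_j$ are polynomials of degree at most $d$. With $k$ as in (1), put

$$
K=k+6,\qquad\delta=\varepsilon/300,\qquad\Delta=m^{-K}/\lceil23/\delta\rceil.
$$

A *cell* is a closed interval between consecutive multiples of $\Delta$.

**Algorithm 1** Set $u(0)=0$ and call Refine$([0,1],0,0)$. The call Refine$(I,l,p)$ receives an interval $I$, a depth $l$ and a vector $p$ of polynomials. It defines $u$ on $I$ as follows.

Step 1: If $l=K$, write $I=[s_0,s_1]$ and set $u(s)=p(s)+(s-s_0)\lambda$ on $I$. Choose $\lambda$ with $\|\lambda\|\le\delta$ so that all coordinates of $u(s_1)$ are integer multiples of $\delta\Delta$. Return.

Step 2: For every $i$ and every pair $j,j'\in\bar J_i$, form the polynomial $\varphi_j-\varphi_{j'}+(\gamma_j-\gamma_{j'})^\top p$. Unless it vanishes identically, cut $I$ at both ends of each cell of $I$ that contains one of its roots. Also cut $I$ at all multiples of $m^{-(l+1)}$.

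Step 3: Treat the resulting intervals $I'=[s_0,s_1]$ from left to right. For each $i$, select $j(i)\in\bar J_i$ maximizing $\varphi_j+\gamma_j^\top p$ at the midpoint of $I'$. Put

$$
p_i^+(s)=u_i(s_0)+\int_{s_0}^s\big(\varphi_{j(i)}+\gamma_{j(i)}^\top p\big), \tag{9}
$$

and call Refine$(I',l+1,p^+)$.

The function $u$ is continuous and piecewise polynomial. On each interval of depth $K$, the primal output gives all of resource $i$ to the activity $j(i)$ selected for that interval. The dual output is

$$
\tilde w(1-s)=u'(s)+43\delta(1+2s)\mathbf 1, \tag{10}
$$

where $\mathbf 1=(1,\dots,1)^\top$ and a one-sided derivative is used at breakpoints.

**Theorem 1** *Suppose that* (A1) *and* (A2) *hold, that $\varepsilon\in(0,1]$ and the $\gamma_{ij}$ are rational, and that the $f_j$ are rational polynomials of degree at most $d$. Let $\ell$ be the binary length of these data. Then Algorithm 1 returns a plan for $(MP)$ and a feasible solution of $(DMP)$ whose objective values differ by at most $\varepsilon$. It uses at most*

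$$
\ell^{C}\,\big(Ca^2(d+k+1)\big)^k\,S_*
$$

*bit operations. Neither output depends on $g$. For a constant rational $g$, counted in $\ell$, the same time suffices to compute $V$ within $\varepsilon$.*

*Proof* We first bound the polynomials. Let $U(s)=\max_{[0,s]}\|u\|$. Intervals of positive depth have length at most $1/2$. By (9) and induction on the depth, every $p$ satisfies $\|p(s)\|\le2U(s)+1$ on its interval. Hence $\|u'\|\le2U+3$, which gives $U\le10$, $\|p\|\le21$ and $\|p'\|\le22$.

Consider an interval $I'$ in Step 3. If it is longer than one cell, it contains no root of the nonzero polynomials of Step 2, so $j(i)$ is a maximizer throughout $I'$. If it is a single cell, then $j(i)$ falls short of the maximum by at most $23\Delta\le\delta$, since each $\varphi_j+\gamma_j^\top p$ is $23$-Lipschitz. In both cases,

$$
\|(p^+)'-v'\|\le\|p-v\|+\delta,\qquad\rho_{j(i)}\le2\|p-v\|+\delta\qquad\text{on }I'. \tag{11}
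$$

Next let $E(s)=\max_{[0,s]}\|u-v\|$. We claim that a polynomial of depth $l$ satisfies

$$
\|p(s)-v(s)\|\le2E(s)+\delta+2m^{-l(l+1)/2} \tag{12}
$$

on its interval. For $l=0$ this follows from (7). If it holds at depth $l$, then (9) and (11) give

$$
\|p^+(s)-v(s)\|\le E(s)+m^{-(l+1)}\big(2E(s)+2\delta+2m^{-l(l+1)/2}\big).
$$

Since $m^{-(l+1)}\le1/2$, this proves (12) at depth $l+1$.

We have $K(K-1)/2=(k+1)(k+4)/2+3k+13$, so (1) gives $2m^{-K(K-1)/2}\le\delta$. The error at depth $K-1$ is therefore at most $2E+2\delta$. By (11) and Step 1, $\|u'-v'\|\le2E+4\delta$. Gronwall's inequality yields

$$
\|u-v\|\le13\delta,\qquad\|u'-v'\|\le30\delta.
$$

By (11), the activities used by the plan have regret at most $57\delta$. By Lemma 1, its value is at least $V-155\delta$.

Put $\tilde u=u+43\delta(s+s^2)\mathbf 1$, so that $\tilde w(1-s)=\tilde u'(s)$. For $j\in\bar J_i$,

$$
\tilde u_i'-\varphi_j-\gamma_j^\top\tilde u\ge\rho_j-30\delta-13\delta+43\delta(1+s-s^2)\ge0.
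$$

The idle activities give $\tilde w\ge0$, so $\tilde w$ is feasible. Its value is at most $V+30\delta+86\delta$. The two values thus differ by at most $271\delta\le\varepsilon$. For constant $g$, the dual value is $g^\top\tilde u(1)$.

It remains to count operations. All degrees are at most $d+K$, and each resource has at most $a^2$ pairs of activities. Each call therefore makes at most $5(d+K)a^2m$ direct calls. The total number of calls is at most $2(5(d+K)a^2m)^K$.

All endpoints are multiples of $\Delta$, and the values of $u$ there are bounded multiples of $\delta\Delta$. Each $p$ arises from such numbers and the data by at most $K$ applications of (9), so its coefficients have length polynomial in $\ell$. The cells in Step 2 are found in polynomial time by Sturm sequences and bisection [2]. Since $K=k+6$ and $m^k\le S_*$, the stated bound follows. □

## 3 Approximate solutions with few stages

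The bound of Theorem 1 exceeds $S_*$ by a power of $m$. To remove this power from the number of stages, we separate the significant switches from those between nearly indistinguishable activities. The former receive their own breakpoints. The latter are handled by one grid shared by all resources.

By (7), each function $v_i'+\frac52s^2$ is convex. For functions of this kind a prime denotes the right derivative, and $\operatorname{Var}(\cdot\,;I)$ is the variation over the interior of $I$. If $R+\lambda s^2/2$ is convex on $I$, where $\lambda\ge0$, and $|R'|\le b$, then

$$
\operatorname{Var}(R';I)\le2b+2\lambda|I|, \tag{13}
$$

because $R'+\lambda s$ is nondecreasing.

An *$(N,\tau)$-decomposition* consists of a partition of $[0,1]$ into at most $N$ intervals and, for every interval $I$ and resource $i$, a set $A\subseteq\bar J_i$ with a reference activity $j^*\in A$. Writing $R_i=v_i'-q_{j^*}$ on $I$, we require:

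(D1) At each interior point of $I$ some member of $A$ is optimal, and $|q_j''-q_{j^*}''|\le\tau$ almost everywhere on $I$ for all $j\in A$.

(D2) For each $i$, we have $|R_i'|\le\tau$ in the interior of every interval, and $\sum_I\operatorname{Var}(R_i';I)\le\tau$.

Both conditions survive a refinement of the partition. By (7) and (13), taking $A=\bar J_i$ and the idle activity as reference gives a $(1,18)$-decomposition.

**Lemma 2** *If an $(N,\tau)$-decomposition exists, then there is a plan with at most $2N$ stages and error at most $2\tau/N^2$.*

*Proof* Refine the partition to at most $2N$ intervals of length at most $1/N$. On each interval $I$, give resource $i$ to an activity $j\in A$ that is optimal at the midpoint. Its regret is $\rho_j=R_i-(q_j-q_{j^*})$, so

$$
\operatorname{Var}(\rho_j';I)\le\omega_I:=\operatorname{Var}(R_i';I)+\tau|I|.
$$

The regret is nonnegative and vanishes at the midpoint. Hence $\rho_j'$ takes both a nonnegative and a nonpositive value, and so $|\rho_j'|\le\omega_I$. It follows that $\int_I\rho_j\le\omega_I/(4N^2)$. Since $\sum_I\omega_I\le2\tau$, Lemma 1 bounds the error by $e\tau/(2N^2)\le2\tau/N^2$. □

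The next lemma is the main step. Up to factors depending on $a$ and $k$, it multiplies the number of intervals by $m$ and divides $\tau$ by $N$.

**Lemma 3** *Let $k\ge1$ and $N\ge1$ be integers, and let $\tau\ge N^{1-k}$. If an $(N,\tau)$-decomposition exists, then so does an $(18ma^2kN,\ 6912a^2k\tau/N)$-decomposition.*

*Proof* Refine the partition to at most $2N$ intervals of length at most $1/N$. Fix two activities $j,j'$ of the same class and write

$$
q=q_j-q_{j'}=\varphi+c^\top v,\qquad\text{where }\ \|c\|_1\le2,\quad|\varphi^{(r)}|\le2\ \ (r\ge0).
$$

*(i) Approximation of $q''$.* On an interval $I=[s_0,s_1]$ we have $v'=\varphi_*+\Gamma_*v+R$. Here the $i$th entry of $\varphi_*$ and the $i$th row of $\Gamma_*$ belong to the reference activity of resource $i$. Let $z$ solve

$$
z'=\varphi_*'+\Gamma_*z,\qquad z(s_0)=v'(s_0).
$$

Then $(v'-z)'=\Gamma_*(v'-z)+R'$, so (D2) gives $\|v'-z\|\le2\tau/N$ on $I$. Also $\|z\|\le10$, and differentiation gives $\|z^{(r)}\|\le10+r$. Almost everywhere on $I$,

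$$
q''=(\varphi''+c^\top z')+c^\top\Gamma_*(v'-z)+c^\top R'.
$$

The $k$th derivative of the first term is bounded by $24+2k$. By Taylor's theorem, this term is within $26N^{-k}\le26\tau/N$ of a polynomial of degree at most $k-1$. The second term is bounded by $4\tau/N$.

The variations of the third term over all intervals sum to at most $2\tau$. Cut where its accumulated variation reaches the multiples of $2\tau/N$. After at most $N$ cuts, it is within $2\tau/N$ of a constant in the interior of each piece.

We now have at most $3N$ intervals, depending on the pair. On each of them there is a polynomial $P$ of degree at most $k-1$ with

$$
|q''-P|\le\eta:=32\tau/N\quad\text{almost everywhere.}
$$

*(ii) Separated and flat intervals.* If $P$ is not constant, cut at the points where $P=\pm2\eta$. This gives at most $2k-1$ subintervals. On each of them $q$ is strictly convex, or is strictly concave, or satisfies $|q''|\le3\eta$. Cut each subinterval again at the first and last zeros of $q$, if there are any.

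A strictly convex or concave function has at most two zeros. In the remaining case, Rolle's theorem gives a zero of $q'$ between two distinct zeros of $q$. We therefore obtain at most $18kN$ intervals, and in the interior of each the pair is

- *separated*, meaning that $q$ has no zero, or
- *flat*, meaning that $|q''|\le3\eta$ and $|q'|\le3\eta/N$.

*(iii) The new decomposition.* For a resource $i$, overlay the partitions of its at most $a^2$ pairs. (If $J_i$ is empty, take the idle activity and $R_i=0$.) This gives at most $18a^2kN$ intervals, each of length at most $1/N$.

On such an interval $I$, let $A$ be the set of activities that are optimal at some interior point, and choose any $j^*\in A$. Two members of $A$ cannot be separated, since one of them would then be optimal nowhere in the interior of $I$. All pairs in $A$ are therefore flat.

The new remainder is $R_i=\max_{j\in A}(q_j-q_{j^*})$. It satisfies $|R_i'|\le3\eta/N$, and $R_i+3\eta s^2/2$ is convex. By (13), $\operatorname{Var}(R_i';I)\le12\eta/N$. The sum over the intervals of resource $i$ is at most

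$$
216a^2k\eta=6912a^2k\tau/N,
$$

and this number also exceeds $3\eta$.

Finally, overlay the partitions of the $m$ resources, keeping the sets $A$ and the reference activities. This gives at most $18ma^2kN$ intervals and preserves (D1) and (D2). □

**Theorem 2** *Let $m\ge2$, $a\ge1$ and $0<\varepsilon\le1$, and let $k$ and $S_*$ be given by* (1). *Under* (A1) *and* (A2), *the problem $(MP)$ has an $\varepsilon$-optimal plan with at most $(Ca^2(k+1))^{k+1}S_*$ stages.*

*Proof* If $k=0$, apply Lemma 2 with $\tau=18$ and $N=\lceil6\varepsilon^{-1/2}\rceil$.

Let $k\ge1$, and put $\nu=18a^2k$, $\mu=\nu m$ and $\kappa=384\nu$. For an integer $N_0\ge1$, define

$$
N_l=\mu^lN_0,\qquad\tau_l=\frac{18\kappa^l}{N_0N_1\cdots N_{l-1}}.
$$

An $(N_0,\tau_0)$-decomposition exists, and $\tau_l\ge N_l^{1-k}$ for $l\le k-1$. Applying Lemma 3 $k$ times gives an $(N_k,\tau_k)$-decomposition. Write $N=N_k$. By Lemma 2, some plan with at most $2N$ stages has error at most

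$$
\frac{2\tau_k}{N^2}=\frac{36\,\kappa^k\mu^{k(k+1)/2}}{N^{k+2}}.
$$

Take the least $N_0$ for which this is at most $\varepsilon$. Since $m^k\le S_*$,

$$
N\le\Big(\frac{36\kappa^k\mu^{k(k+1)/2}}{\varepsilon}\Big)^{1/(k+2)}+\mu^k\le\big(6\kappa\nu^{k/2}+\nu^k\big)S_*\le C\nu^{k+1}S_*.\qquad\square
$$

**Remark 1** Suppose that the horizon is an integer $T>1$ and that (A1) and (A2) hold on $[0,T]$. For $r=0,\dots,T-1$, the function $e^{-r}(v(r+s)-v(r))$ solves a system (6) whose profit rates $e^{-r}(\varphi_j(r+s)+\gamma_j^\top v(r))$ satisfy (A2). On the corresponding unit interval, (5) holds with $e^{T-r}$ in place of $e$. Applying the construction to each unit interval gives error at most $Te^T\varepsilon$ with $T$ times the number of stages in Theorem 2.

## 4 Sharpness of the bounds

All problems in this section have constant data. We first show that negative coefficients can be simulated. Consider a *signed system*

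$$
z_i'=\max_{j\in J_i}\big(\omega_j+c_j^\top z\big),\qquad z(0)=0, \tag{14}
$$

with nonempty classes $J_i$. Let $\bar c_i$ be the entrywise maximum of the vectors $|c_j|$, $j\in J_i$. We call the system *admissible* if $|\omega_j|\le1/4$ and $\|\bar c_i\|_1\le1/4$ for all $i$ and $j$.

**Lemma 4** *For every admissible system there is a problem $(MP)$ with two resources $i^+$ and $i^-$ for each variable $z_i$, such that $z_i=v_{i^+}-v_{i^-}$. Its data are nonnegative constants with $f_j+\|\gamma_j\|_1\le1$. Resource $i^-$ has one activity, and resource $i^+$ has one activity for each $j\in J_i$. The regret of the latter is $z_i'-\omega_j-c_j^\top z$, and the regret of idling is at least as large.*

*Proof* Write $v=(v^+,v^-)$. Give $i^-$ an activity with profit $1/4$ and output vector $(\bar c_i,\bar c_i)$. For each $j\in J_i$, give $i^+$ an activity with profit $1/4+\omega_j$ and output vector $(\bar c_i+c_j,\bar c_i-c_j)$. These data satisfy the stated bounds.

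Since $v\ge0$, all $q_j$ are nonnegative, so idling is never better than an activity. For an activity $j$ of $i^+$,

$$
q_j=v_{i^-}'+\omega_j+c_j^\top(v^+-v^-).
$$

Thus $v^+-v^-$ solves (14), and the remaining assertions follow. □

We now build a signal that oscillates many times. Let $\psi:[0,15]\to\mathbb R$ satisfy $\psi(0)=0$, and let $\psi'$ be the piecewise linear function whose values at $0,1,\dots,15$ are

$$
0,\ 1,\ 1,\ 1,\ 0,\ -1,\ -1,\ -1,\ -1,\ -1,\ -1,\ 0,\ 1,\ 1,\ 1,\ 0.
$$

Then $\psi(15)=0$, and direct integration gives

$$
\{1\le\psi\le2\}=[\tfrac32,\tfrac52]\cup[\tfrac{11}2,\tfrac{13}2],\qquad
\{1\le-\psi\le2\}=[\tfrac{17}2,\tfrac{19}2]\cup[\tfrac{25}2,\tfrac{27}2]. \tag{15}
$$

On each of these four intervals $\psi$ is affine with slope $\pm1$.

Let $n_0,n_1,\dots$ be positive integers, and put

$$
H_l=15n_l,\qquad\Lambda_l=H_0\cdots H_{l-1},\qquad\Lambda_0=1.
$$

At level $l$, divide $[1,2]$ into $n_l$ equal *bands*. Identify each band with $[0,15]$ by the increasing affine map. Let $\Psi_l$ be a copy of $\psi$ on each band and zero outside $[1,2]$. Define

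$$
\sigma_0(s)=1+s,\qquad\sigma_{l+1}(s)=\Lambda_l\int_0^s\Psi_l'(\sigma_l(s'))\,ds'.
$$

**Lemma 5** *The set $\{s\in[0,1]:1\le\sigma_l(s)\le2\}$ is a union of $P_l:=(2/15)^l\Lambda_l$ disjoint intervals, called passes. Each pass is mapped affinely onto $[1,2]$ with slope $\pm\Lambda_l$. If $\chi$ is continuously differentiable and vanishes outside $(1,2)$, then*

$$
\Lambda_l\int_0^s\chi'(\sigma_l(s'))\,ds'=
\begin{cases}\pm\chi(\sigma_l(s))&\text{on a pass of slope }\pm\Lambda_l,\\0&\text{outside the passes.}\end{cases} \tag{16}
$$

*Proof* The first assertion holds for $l=0$. If it holds at level $l$, then (16) follows from the chain rule, since the integral over a whole pass is zero.

Now take $\chi=\Psi_l$. By (15), whenever a pass of $\sigma_l$ crosses a band, $\sigma_{l+1}$ makes exactly two passes, with slopes $\pm H_l\Lambda_l$. Elsewhere $\sigma_{l+1}$ stays outside $[1,2]$. Hence there are $2n_lP_l=P_{l+1}$ passes at level $l+1$. □

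These signals can be generated by an admissible system. Put $\xi_{l,r}=1+r/H_l$ for $0\le r\le H_l$. The function $\Psi_l'$ is continuous and piecewise linear. It vanishes outside $[1,2]$, its breakpoints are among the $\xi_{l,r}$, and its slopes are at most $H_l^2$ in absolute value. Therefore

$$
\Psi_l'(\sigma)=\sum_rb_{l,r}\max(0,\sigma-\xi_{l,r}),\qquad\sum_r|b_{l,r}|\le4H_l^3. \tag{17}
$$

Define the amplitudes

$$
\alpha_0=\frac1{16},\qquad\alpha_{l+1}=\frac{\alpha_l}{16H_l^3\Lambda_l}. \tag{18}
$$

Introduce a clock variable $z_\circ$ and variables $z_{l,r}$ with

$$
z_\circ'=\tfrac14,\qquad z_{l,r}'=\max\big(0,\ \alpha_l(\sigma_l-\xi_{l,r})\big). \tag{19}
$$

Here we substitute

$$
\sigma_0=1+4z_\circ,\qquad\sigma_{l+1}=\frac{\Lambda_l}{\alpha_l}\sum_rb_{l,r}z_{l,r}.
$$

By (17) and (18), the coefficient vector of $\alpha_l\sigma_l$ has $\ell_1$ norm at most $1/4$. The constant terms are at most $1/4$ in absolute value. Thus (19), restricted to the levels up to any given one, is admissible.

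**Lemma 6** *There is an absolute constant $D>1$ with the following property. Let $h\ge0$ and $1\le n_0\le n$ be integers, and put $\Pi=n_0n^h$. Then there is a problem satisfying* (A1) *and* (A2), *with constant data, $a=2$ and at most $34(h+1)n$ resources, in which every plan with at most $\Pi$ stages has error at least*

$$
D^{-(h+1)^2}\,\frac1{\Pi^2}\prod_{l=1}^h\frac{n^l}{\Pi}.
$$

*Proof* Take $n_1=\dots=n_h=n$, and apply Lemma 4 to (19) with levels $0,\dots,h$. There are at most $2+32(h+1)n\le34(h+1)n$ resources. Write $H=H_h$. Give the endowment $1/H$ to each resource $(h,r)^+$ with $1\le r\le H-1$, and zero to the others.

For each such $r$ and each pass of $\sigma_h$, call the part of the pass where $|\sigma_h-\xi_{h,r}|<1/(2H)$ a *window*. There are $P_h(H-1)\ge2\Pi$ windows, and they are disjoint. If a plan has at most $\Pi$ stages, then at least half of the windows contain no stage boundary.

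On such a window the fractions are constant, and the capacity of $(h,r)^+$ is at least $1/H$. The regrets of its two activities are the positive and negative parts of $\alpha_h(\sigma_h-\xi_{h,r})$. Each integrates over the window to $\alpha_h/(8H^2\Lambda_h)$, and idling does no better. By (8), the error of the plan is at least

$$
\frac{P_h(H-1)}2\cdot\frac1H\cdot\frac{\alpha_h}{8H^2\Lambda_h}
\ \ge\ \Big(\frac2{15}\Big)^h\frac{\alpha_h}{32H^2}
=\frac{(2/15)^h\,16^{-(h+1)}}{32\,\Lambda_{h+1}^2\,\Lambda_1\cdots\Lambda_h}.
$$

The equality uses $\alpha_h=16^{-(h+1)}\Lambda_h^{-3}\prod_{l<h}\Lambda_l^{-1}$, which follows from (18). It remains to substitute $\Lambda_l=15^l\,\Pi/n^{h+1-l}$ for $1\le l\le h+1$. □

**Theorem 3** *Let $m\ge2$, $a\ge2$ and $0<\varepsilon\le1$, and let $k$ and $S_*$ be given by* (1). *Then*

$$
S(m,a,\varepsilon)\ge\frac{S_*}{(C(k+1))^{k+1}}.
$$

*This holds already for problems with constant nonnegative data and at most two activities per resource.*

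*Proof* Put $X=S_*/(68D(k+1))^{k+1}$. We show that $S(m,a,\varepsilon)\ge X/2$, and we may assume that $X\ge1$. Then (3) gives $m>68(k+1)$. The integer $n=\lfloor m/(34(k+1))\rfloor$ therefore satisfies $n\ge2$ and $n\ge m/(68(k+1))$. Consequently,

$$
\frac{n^l}X\ge D^{k+1}\frac{m^l}{S_*}\qquad(0\le l\le k+1). \tag{20}
$$

Taking $l=k+1$ shows that $X<n^{k+1}$. Choose $h\le k$ with $n^h\le X<n^{h+1}$, and put $n_0=\lfloor X/n^h\rfloor$. Then $X/2\le\Pi\le X$.

The problem of Lemma 6 has at most $m$ resources, and unused resources may be added. By (20), every plan with at most $\Pi$ stages has error at least

$$
D^{(k+1)(h+2)-(h+1)^2}\,\frac1{S_*^2}\prod_{l=1}^h\frac{m^l}{S_*}
\ >\ \frac1{S_*^2}\prod_{l=1}^k\frac{m^l}{S_*}=\varepsilon.
$$

Here we used $m^l\le S_*$ for $l\le k$. Hence $S(m,a,\varepsilon)>\Pi\ge X/2$. □

**Remark 2** No activity produces the resources $(h,r)^+$ of Lemma 6, so their capacities are constant. The proof therefore also applies to solutions in which the rates $x_j$, rather than the fractions, are step functions. These are the solutions produced by discretization methods such as that of [14].

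An algorithm might approximate $V$ without writing down a plan. We show that this does not improve the exponent in (4), under a standard hypothesis. The Strong Exponential Time Hypothesis [6] asserts that for every $\eta>0$ there is a width $r$ such that satisfiability of $r$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

**Theorem 4** *Assume the Strong Exponential Time Hypothesis, and let $0<\eta<1$. Then no algorithm computes $V$ within $\varepsilon$, for all problems with constant rational data satisfying* (A1) *and* (A2), *in time*

$$
\ell^{O(1)}\exp\Big((1-\eta)\sqrt{2\log m\,\log(1/\varepsilon)}\Big).
$$

*Here $a$ is allowed to grow, and the problems used in the proof lie in the high accuracy range.*

*Proof* Take a formula of fixed width with $\nu$ variables and $Q=\nu^{O(1)}$ clauses. Put $h=\lceil\sqrt\nu\rceil$ and $n=2^h$. After adding dummy variables, divide the variables into blocks $0,\dots,h-1$ of size $h$. Use (19) with levels $0,\dots,h-1$ and all $n_l=n$. Identify the $n$ bands of level $l$ with the assignments of block $l$.

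Let $\pi:[0,15]\to[0,1]$ satisfy $\pi(0)=0$. Let $\pi'$ be piecewise linear, with value $1$ at $1$, value $-1$ at $14$, and value $0$ at the other integers. Then $\pi(15)=0$ and $\pi\ge1/2$ on $[1,14]$.

For a clause $B$, let $\chi_{B,l}$ be a copy of $\pi$ on every band whose assignment makes a literal of $B$ true, and zero elsewhere. Put

$$
Z_B(s)=\sum_{l=0}^{h-1}\Lambda_l\int_0^s\chi_{B,l}'(\sigma_l(s'))\,ds'.
$$

By (16), the $l$th term is $\pm\chi_{B,l}(\sigma_l(s))$ or zero. We distinguish two cases.

*Case 1. The formula is unsatisfiable.* At a given time, each $\sigma_l$ lies in the interior of at most one band. These bands define a partial assignment, and $Z_B>0$ is possible only if it satisfies $B$. Hence $\min_BZ_B\le0$ at all times.

*Case 2. The formula is satisfiable.* Fix a satisfying assignment. The pass of $\sigma_0$ is increasing. Within an increasing pass of $\sigma_l$, take the times at which $\sigma_l$ lies in the part $[\frac32,\frac52]$ of the band chosen by the assignment. By (15) and (16), these times form an increasing pass of $\sigma_{l+1}$. After $h$ steps we reach an interval of length $1/\Lambda_h$. On it all terms are nonnegative, and every $Z_B$ has a term of size at least $1/2$. Hence $\min_BZ_B\ge1/2$ there.

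The representation (17) also holds for $\chi_{B,l}'$. Thus $Z_B$ is a linear combination of the $z_{l,r}$ whose coefficient vector has $\ell_1$ norm at most $h/(4\alpha_h)$. Put $\alpha=\alpha_h/(hQ)$, and add two variables with

$$
\hat z'=\max_B(-\alpha Z_B),\qquad\check z'=\max\Big(0,\ \max_B(-\alpha Z_B)\Big).
$$

The system remains admissible, and

$$
\check z(1)-\hat z(1)=\alpha\int_0^1\max\Big(0,\ \min_BZ_B\Big)\,ds.
$$

Let $\varepsilon=\alpha/(10\Lambda_h)$. The difference is zero in Case 1 and at least $5\varepsilon$ in Case 2.

Apply Lemma 4. The two new variables have the same vector $\bar c$, so their minus resources have the same function $v$. By Lemma 1, $\check z(1)-\hat z(1)$ is the difference of two optimal values, obtained by placing a unit endowment on one or the other plus resource. Two computations with accuracy $\varepsilon$ therefore decide satisfiability.

The problems can be written down in time $2^{O(\sqrt\nu)}$, and they have $a\le Q+1$. By (18),

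$$
\log m=(1+o(1))\sqrt\nu\,\log2,\qquad\log(1/\varepsilon)=(1+o(1))\tfrac12\nu^{3/2}\log2.
$$

They lie in the high accuracy range, and $\sqrt{2\log m\log(1/\varepsilon)}=(1+o(1))\,\nu\log2$. The supposed algorithm would decide satisfiability in time $2^{(1-\eta+o(1))\nu}$ for every fixed width, contrary to the hypothesis. □

## 5 Examples

Table 1 lists the first cases of (2) for fixed $a\ge2$. Its third column is the worst-case number of stages, up to a constant factor in each row. Its last column is the bound on the number of pieces that follows from [5] for the method of the same order.

**Table 1** Worst-case number of stages of an $\varepsilon$-optimal plan

| $k$ | Range of $1/\varepsilon$ | Order of $S(m,a,\varepsilon)$ | Bound from [5], level $k+2$ |
|---|---|---|---|
| 0 | $[1,m^2)$ | $\varepsilon^{-1/2}$ | $m\,\varepsilon^{-1/2}$ |
| 1 | $[m^2,m^5)$ | $m^{1/3}\varepsilon^{-1/3}$ | $m^2\varepsilon^{-1/3}$ |
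| 2 | $[m^5,m^9)$ | $m^{3/4}\varepsilon^{-1/4}$ | $m^3\varepsilon^{-1/4}$ |
| 3 | $[m^9,m^{14})$ | $m^{6/5}\varepsilon^{-1/5}$ | $m^4\varepsilon^{-1/5}$ |
| 4 | $[m^{14},m^{20})$ | $m^{5/3}\varepsilon^{-1/6}$ | $m^5\varepsilon^{-1/6}$ |

**Example 1** Take $n_0=n=1$ in Lemma 6. The problem has $m=32h+34$ resources and $14\cdot2^h$ windows. By (8), an optimal plan changes its activity in every window. Exact optimality can thus require $2^{\Omega(m)}$ stages, even with constant data, at most two activities per resource and growth rate at most one.

**Example 2** Consider a continuous time Markov decision process with $m$ states and initial distribution $g$. Every action has total rate one, with self-loops allowed. As in [5], the aim is to maximize the probability of being in a set $G$ at time $1$.

Let $J_i$ be the set of actions at state $i$, let $\gamma_{ij}$ be the rate into state $i$ under action $j$, and put $f_j=\sum_{i\in G}\gamma_{ij}$. A time-dependent Markov policy is then a plan without idling, and the distribution at time $t$ is $e^{-t}y(t)$. The probability of success is

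$$
e^{-1}\Big(\sum_{i\in G}g_i+\sum_j\int_0^1f_jx_j\,dt\Big).
$$

Since the data are nonnegative, replacing idling by an action cannot lower the objective. Hence Theorems 1 and 2 apply to these processes.

Conversely, take a problem from Lemma 4 and add a goal state and a trap. Let action $j$ lead to state $i$ at rate $\gamma_{ij}$, to the goal at rate $f_j$, and to the trap at the remaining rate. Let the goal lead to the trap at rate one. The probability of being at the goal at time $1$ is then $e^{-1}$ times the objective of $(MP)$. So Theorems 3 and 4 also hold for these processes, with two extra states and $\varepsilon$ replaced by $\varepsilon/e$.

The results have the following limits. The two sides of (2) differ by a factor of at most $(a(k+2))^{O(k+1)}$. They do not determine the leading constant in (4) once $\log(1/\varepsilon)$ is a fixed power of $m$, and they do not describe the limit $\varepsilon\to0$ with $m$ fixed. The number of stages returned by Algorithm 1 is bounded only to within a polynomial factor of the bound in Theorem 2, and the method has not been tested numerically. Finally, both upper bounds use the fact that each activity consumes a single resource.
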